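# PoRe: Robust Online Change Detection with Logarithmic Delay and an Exponential Advantage over Per-Sample CUSUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a linear system must tell an attack from ordinary motion of the state, even when the system matrix is uncertain. The guarantees of RoS-Guard for this problem give a delay that is linear in the false alarm period $\gamma$, and they rest on Wald's approximation. We propose PoRe, a pooled residual detector that fits one system matrix to a whole window of data. Whenever any detector can have delay below $\gamma$, PoRe has delay $O(\log\gamma)$. The bound is non-asymptotic and explicit in the dimensions. Under either of two structural conditions, the detector needs only convex programming. Lower bounds show that the coefficient of $\log\gamma$ is optimal in the worst case up to a factor of four, and that the whole rate is optimal for weak changes. Finally, we construct a box uncertainty set on which PoRe has delay polynomial in the dimension, while every CUSUM rule that scores observations one at a time has exponential delay.

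## 1 Introduction

An OCD procedure watches a data stream and should raise an alarm soon after a change, but rarely before. In power grids and multi-antenna links, the data are noisy linear measurements of a moving state. The measurement matrix is estimated, and its errors can resemble an attack.

Zhu, Huang, and Yang (2025) designed RoS-Guard for this setting. Their Theorem 1 obtains false alarm period $\gamma$ from the threshold $h=\alpha\gamma/(2\sigma^2)$, where $\alpha$ bounds the squared norm of the observations and $\sigma^2$ is the noise variance. Their Theorem 2 neglects overshoot and bounds the delay by $2h\sigma^2/\rho_L^2$, where $\rho_L$ is the least attack amplitude. Together they give the delay bound $\alpha\gamma/\rho_L^2$, which has the same order as ignoring the data and stopping at time $\lceil\gamma\rceil$.

One might hope to repair this with a better score in the CUSUM recursion. We show that in high dimension no score suffices in general. A fast detector has to use the fact that all observations share the same unknown matrix. Our contributions are:

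- We replace the linear bound by a logarithmic one, for every compact uncertainty set, under a margin condition that is also necessary. The proof uses no approximation.
- We give a convex implementation and prove lower bounds that match the dependence on $\gamma$ and, for weak changes, on both dimensions.
- We prove an exponential gap between this detector and all per-sample CUSUM rules, including RoS-Guard and the rules built from least favorable distributions.

## 2 Related Work

Zhang and Wang (2018) treat time-varying attacks with a known matrix. Huang et al. (2024) and Zhu, Huang, and Yang (2025) add matrix uncertainty. Robust CUSUM rules based on least favorable distributions are due to Unnikrishnan, Veeravalli, and Meyn (2011) and Molloy and Ford (2017). Rovatsos, Moustakides, and Veeravalli (2021) obtain optimal rules for a moving anomaly under a known pre-change law, and we borrow their randomization of the attack. Cao et al. (2018) design affine and quadratic detectors for known linear systems by convex optimization.

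For composite i.i.d. models, Ram and Ramdas (2026) prove a general first-order lower bound, and Ramdas (2026) characterizes when logarithmic delay and its sharp coefficient are attainable. These results fix the post-change law and let $\gamma\to\infty$. Our means vary arbitrarily, and our upper bounds are explicit at every $\gamma$ and dimension. Blocks of observations are known to be more powerful than products of single-observation scores in some problems (Zhang, Ramdas, and Wang 2024; Ramdas 2026). We exhibit an exponential gap in the Gaussian linear model with box uncertainty.

Several ingredients are classical. The detector combines parity checks (Chow and Willsky 1984), moving windows (Lai 1995), Mei's (2006) requirement that a window contradict every pre-change parameter, and the convex underestimator of Androulakis, Maranas, and Floudas (1995). The lower bounds use soft covering (Wyner 1975) and moment matching (Cai and Low 2011; Wu and Yang 2020). Kania et al. (2025) study the related fixed-sample problem of testing an imprecise null.

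## 3 Problem Statement

We divide the data by the known noise level, so that $\sigma=1$. We observe $x_t=m_t+\xi_t\in\mathbb R^M$, with $\xi_t$ i.i.d. $\mathcal N(0,I)$ and

$$
m_t=\begin{cases}H\theta_t,&t<t_a,\\ H\theta_t+\mu_t,&t\ge t_a.\end{cases}
$$

The matrix $H$ is fixed and unknown. It lies in a compact set $\mathcal S$ of $M\times N$ matrices of rank $N<M$. The states $\theta_t$ and attacks $\mu_t$ are unknown deterministic sequences. The part of an attack lying in the column space $\mathcal C(H)$ is absorbed into $\theta_t$. Let $P_H$ be the orthogonal projection onto $\mathcal C(H)$, and put

$$
P_H^\perp=I-P_H,\qquad d=M-N,\qquad r=\min\{N,d\}.
$$

Gaussian observations are unbounded, so we impose the energy bound on the means: $\|m_t\|^2\le\alpha$. The post-change means of RoS-Guard then form the *amplitude class*

$$
\mathcal M_H=\{H\theta+\mu:\ H^T\mu=0,\ \mu\ne0,\ |\mu_i|\in\{0\}\cup[\rho_L,\rho_U]\ \forall i,\ \|H\theta+\mu\|^2\le\alpha\},
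$$

where $\rho_L>0$. The union $\mathcal M=\bigcup_{H\in\mathcal S}\mathcal M_H$ is compact, and we assume it is nonempty. We also allow any other sets $\mathcal M_H$ whose union is a nonempty compact subset of the same ball.

A rule is a stopping time $\Gamma\ge1$. Its false alarm period (FAP) is the infimum of $\mathbb E_\infty\Gamma$ over $H$ and the states. Its worst-case delay is

$$
J(\Gamma)=\sup_{H,\,(m_t),\,t_a}\operatorname{ess\,sup}\ \mathbb E\big[(\Gamma-t_a+1)^+\mid x_1,\dots,x_{t_a-1}\big].
$$

For $\gamma\ge2$, let $J^*(\gamma)$ be the infimum of $J$ over rules with FAP at least $\gamma$. Our bounds depend on the *margin*

$$
\Delta=\min_{m\in\mathcal M,\ H\in\mathcal S}\|P_H^\perp m\|.
$$

In the amplitude class, applying $P_H^\perp$ to $m-P_{H'}m$ for $m\in\mathcal M_H$ shows that $\Delta\ge\rho_L-\sqrt\alpha\max_{H,H'}\|P_H^\perp P_{H'}\|$. In particular, $\Delta\ge\rho_L$ when $H$ is known. Unmarked matrix norms are operator norms.

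## 4 PoRe

We first define the pooled statistic, then make its computation convex, and finally state the algorithm.

### 4.1 Pooled Residual with System Uncertainty

A *parity family* is a compact set $\mathcal A$ of matrices with $M$ columns such that:

1. For each $H\in\mathcal S$, some $A\in\mathcal A$ has $AH=0$.
2. All $A,A'\in\mathcal A$ satisfy $\|A\|\le1$, $\operatorname{rank}A\le d$ and $\operatorname{rank}(A^TA-A'^TA')\le2r$.

Its margin is $\delta_{\mathcal A}=\min\{\|Am\|:A\in\mathcal A,\ m\in\mathcal M\}$. The set $\{P_H^\perp:H\in\mathcal S\}$ is always a parity family, with margin $\Delta$.

For the window of length $n$ ending at time $t$, define

$$
G=\sum_{j=t-n+1}^t(x_jx_j^T-I),\qquad \lambda=\max\{0,-\lambda_{\min}(G)\},\qquad R=\min_{A\in\mathcal A}\operatorname{tr}(AGA^T).
$$

A single $A$ must serve the entire window. We do not need $R$ exactly. Any statistic $U_{t,n}$ will do if it satisfies

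$$
R-r\lambda-1\le U_{t,n}\le R.\tag{1}
$$

### 4.2 Convex Computation

Let $\mathcal S$ be convex. Fix $\bar H\in\mathcal S$, a left inverse $L$ of $\bar H$, and a $d\times M$ matrix $K$ with orthonormal rows and $K\bar H=0$. Put $E_H=(H-\bar H)L$, and let $\kappa$ be any upper bound on $\max_H\|E_H\|$. We consider two cases.

- *Known rows.* Some $N$ linearly independent rows are the same for all $H\in\mathcal S$. Let $L$ invert this block and vanish on the other coordinates. Set $\omega=0$. Any $\kappa$ is allowed.
- *Moderate uncertainty.* We have $\kappa<1$. Set $\omega=\kappa^2/(1-\kappa)$.

With $\nu=1+\kappa+\omega$, define

$$
\mathcal A=\{K(I-E_H+F)/\nu:\ H\in\mathcal S,\ \|F\|\le\omega,\ F=0\text{ on }\ker L\}.
$$

**Proposition 1.** *In both cases, $\mathcal A$ is a convex parity family with*

$$
\delta_{\mathcal A}\ge\frac1\nu\Big(\frac{\Delta}{1+\kappa}-2\omega\sqrt\alpha\Big).
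$$

*The program*

$$
\min_{A\in\mathcal A}\ \operatorname{tr}(AGA^T)+\lambda\big(\|A-K/\nu\|_F^2-r\big)\tag{2}
$$

*is convex, and every lower bound on its value that is accurate to within $1$ satisfies (1).*

For polyhedral or ellipsoidal uncertainty, (2) is a semidefinite program of polynomial size. With known rows and polyhedral uncertainty, it is a convex quadratic program.

### 4.3 Detection Rule

Let $g(y)=\frac12\big(y-d\log(1+y/d)\big)$ for $y\ge0$, and $g(y)=0$ for $y<0$.

> **Algorithm 1: PoRe**
>
> **Input:** a parity family $\mathcal A$, a finite set $\mathcal W$ of window lengths, and a threshold $h>0$.
>
> For $t=1,2,\dots$:
> 1. For each $n\in\mathcal W$ with $n\le t$, update $G$ and compute $U_{t,n}$.
> 2. If $n\,g(U_{t,n}/n)\ge h$ for some such $n$, stop.
>
> **Output:** the alarm time $\Gamma_P=t$.

## 5 Theoretical Analysis

We calibrate the threshold, bound the delay, and then compare that bound with what other rules can achieve. Appendix A contains complete proofs.

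### 5.1 Threshold for the False Alarm Constraint

**Theorem 1.** *Let $h=\log(2|\mathcal W|\gamma)$. For every $H\in\mathcal S$ and every state sequence, bounded or not,*

$$
\mathbb P_\infty(\Gamma_P\le t)\le \frac{t}{2\gamma}\quad\text{for all }t,\qquad\text{and}\qquad\mathbb E_\infty\Gamma_P\ge\gamma.
$$

*Proof sketch.* A parity check for the true matrix removes the state. Chernoff's bound controls the remaining noise.

### 5.2 Upper Bound on the Worst-Case Delay

**Theorem 2.** *Let $0<\delta\le\delta_{\mathcal A}$ and $0<\eta\le1/2$, and put*

$$
\mathcal I=\frac12\Big(\delta^2-d\log\Big(1+\frac{\delta^2}{d}\Big)\Big),\qquad \Phi=\max\Big\{\frac{rM}{\delta^2},\frac{r^2M}{\delta^4}\Big\}.
$$

*If $\mathcal W$ contains a length*

$$
n\ge\max\Big\{\frac{h}{(1-\eta)^2\mathcal I},\ \frac{1200\log(5/\eta)}{\eta^2}\,\Phi\Big\},\tag{3}
$$

*then $J(\Gamma_P)\le n/(1-\eta)$.*

*Proof sketch.* Compare each parity check with the one that best hides the noiseless window. Their quadratic forms differ in rank at most $2r$. Two operator norms therefore control the noise over the whole family, whatever the size of the states.

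Take $\mathcal W$ to consist of the shortest window satisfying (3). With $\eta=1/2$, Theorems 1 and 2 give FAP at least $\gamma$ and

$$
J(\Gamma_P)\le C\Big(1+\frac{\log\gamma+rM}{\delta^2}+\frac{d\log\gamma+r^2M}{\delta^4}\Big)\tag{4}
$$

for an absolute constant $C$. With $\eta=(\log\gamma)^{-1/3}$, they give

$$
J(\Gamma_P)\le(1+o(1))\frac{\log\gamma}{\mathcal I}\qquad(\gamma\to\infty).\tag{5}
$$

The family $\{P_H^\perp\}$ permits $\delta=\Delta$ for every $\mathcal S$. If the margin is unknown, use the windows $\lceil(1+\eta)^j\rceil$ for $0\le j\le\lceil\log_{1+\eta}\gamma\rceil$. They cover every length up to $\gamma$ within a factor $1+\eta$ and rounding, and they add only $O(\log\log\gamma+\log(1/\eta))$ to $h$.

### 5.3 Lower Bounds for All Rules

**Theorem 3.**

*(a) If $\Delta=0$, then $J^*(\gamma)\ge\gamma$.*

*(b) For all $M>N$ and $\delta>0$, there is an instance with margin $\delta$ and*

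$$
\liminf_{\gamma\to\infty}J^*(\gamma)/\log\gamma\ge1/D,
$$

*where $D\le4\mathcal I$. Moreover, $D\le(1+o(1))\mathcal I$ as $\delta^2/d\to0$ or $\delta^2/d\to\infty$. There is also an instance in the amplitude class with $D\le(1+o(1))\mathcal I$ as $\delta\to0$ or $\delta^2/d\to\infty$.*

*(c) There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$, $N\le d$ and $\delta\le1$, there is an instance with $\Delta\ge\delta$, convex $\mathcal S$, known rows and $\kappa=3$, on which the following holds. If $\gamma\ge256$ and $\mathbb P_\infty(\Gamma\le t)\le t/\gamma$ for all $t$ and all pre-change laws, then*

$$
J(\Gamma)\ge c\min\Big\{\sqrt\gamma,\ \frac{d(\log\gamma+N^2)}{\delta^4}\Big\}.
$$

*Proof sketch.* For (b), draw the attack at random. For (c), draw the post-change means from random codebooks that imitate a randomly chosen system matrix.

Part (a) shows that the margin condition is necessary, and (b) shows that the coefficient in (5) is sharp in the stated limits. In the setting of (c), the convex version of PoRe has delay $O(d(\log\gamma+N^2)/\delta^4)$ by (4). This is therefore the optimal worst-case rate whenever it is below $\sqrt\gamma$.

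### 5.4 Exponential Lower Bound for Per-Sample CUSUM

A *per-sample CUSUM* stops when $V_t\ge h>0$, where

$$
V_0=0,\qquad V_t=\max\{V_{t-1},0\}+v(x_t).
$$

The score $v$ is any measurable function. It may depend on the instance and on $\gamma$, and it need not be efficiently computable. RoS-Guard has this form, as does the CUSUM of any fixed pair of least favorable distributions.

**Theorem 4.** *Let $d\ge2$, $N=1$ and $a=\sqrt d/8$. Take the amplitude class with*

$$
\mathcal S=\Big\{\binom1b:\|b\|_\infty\le\frac1{2d^2}\Big\},\quad \rho_L=a\cosh(1/d),\quad\rho_U=2a,\quad\alpha=a^2(4d^4+2d).
$$

*For every $\gamma\ge2$, the convex version of PoRe has FAP at least $\gamma$ and delay $O(d^7\log\gamma)$. Every per-sample CUSUM with FAP at least $\gamma$ has*

$$
J\ge\min\Big\{\frac{\gamma^{1/6}}8,\ \frac{4^d\log\gamma}{90}\Big\}.
$$

*If $H$ is instead allowed to move within $\mathcal S$ at every step, then $\liminf_{\gamma\to\infty} J^*(\gamma)/\log\gamma\ge4^d/3$.*

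*Proof sketch.* Chebyshev interpolation gives mixtures of pre-change and post-change means that are exponentially close after noise is added. A single score that worked for every matrix would separate these mixtures.

For example, at $\gamma=64^d$ the delay of PoRe is $O(d^8)$, while that of every per-sample CUSUM is at least $2^{d-3}$.

## 6 Conclusion

Fitting one matrix to a window gives logarithmic delay whenever the margin is positive, and it can be exponentially faster than any per-sample CUSUM. Our optimality statements concern the worst case over instances with a given margin, so particular instances may admit faster rules. Theorem 3(c) uses a general post-change set and the time-uniform false alarm bound. We have not determined the optimal additive term in (4) for large $\delta$ or for $N>d$, and we report no experiments.

## Appendix A: Theoretical Analysis

### A.1 Standard Facts

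**(F1)** For a $p\times q$ standard Gaussian matrix with $p\le q$ and $u\ge0$, each of the events $s_{\max}>\sqrt q+\sqrt p+u$ and $s_{\min}<\sqrt q-\sqrt p-u$ has probability at most $e^{-u^2/2}$. Here $s_{\max},s_{\min}$ are the extreme singular values (Davidson and Szarek 2001, Theorem II.13).

**(F2)** For independent standard Gaussians $z_i$, weights $c_i\ge0$ and $s\ge0$, we have $\mathbb P(\sum_ic_i(z_i^2-1)<-2s\|c\|)\le e^{-s^2}$ (Laurent and Massart 2000, Lemma 1).

**(F3)** If $b$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|=1$, then $\mathbb P(\langle b,u\rangle>1/2)\le e^{-d/8}$ (Ball 1997, Lemma 2.2).

**(F4)** For a change from i.i.d. $P$ to i.i.d. $Q$ with $0<\mathrm{KL}(Q\|P)<\infty$, the optimal worst-case delay at FAP $\gamma$ is $(1+o(1))\log\gamma/\mathrm{KL}(Q\|P)$ (Lorden 1971, Theorem 3).

Guarantees for all deterministic mean sequences extend to random sequences independent of the noise. For the delay, integrate the inequality $\mathbb E[(\Gamma-t_a+1)^+\mathbf 1_B]\le J(\Gamma)\mathbb P(B)$, valid for events $B$ determined before $t_a$, over the sequence. Thus (F4) applies to mixtures of admissible means.

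Finally, $g'(y)=y/(2(d+y))$ for $y\ge0$. Integration gives

$$
g(cy)\ge c^2g(y)\quad(0\le c\le1),\qquad g(y)\ge\frac{y^2}{4(d+y)}.\tag{6}
$$

### A.2 Proof of Proposition 1

We have $H=(I+E_H)\bar H$. With known rows, $L(H-\bar H)=0$, so $E_H^2=0$. Hence in both cases $I+E_H$ is invertible, and

$$
(I+E_H)^{-1}=I-E_H+F_H,\qquad F_H=(I+E_H)^{-1}E_H^2.
$$

Here $\|F_H\|\le\omega$, and $F_H$ vanishes on $\ker L$. So $K(I+E_H)^{-1}/\nu$ belongs to $\mathcal A$ and annihilates $H$.

The set $\mathcal A$ is compact and convex. Its members have $d$ rows and norm at most $1$. Any difference $A-A'$ vanishes on $\ker L$, so it has rank at most $r$. Therefore $A^TA-A'^TA'=A^T(A-A')+(A-A')^TA'$ has rank at most $2r$.

For $m\in\mathcal M$,

$$
\|K(I+E_H)^{-1}m\|=\operatorname{dist}\big((I+E_H)^{-1}m,\mathcal C(\bar H)\big)\ge\frac{\operatorname{dist}(m,\mathcal C(H))}{1+\kappa}.
$$

Replacing $F_H$ by $F$ changes this norm by at most $2\omega\sqrt\alpha$. This proves the margin bound.

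The quadratic part of (2) is $\operatorname{tr}(A(G+\lambda I)A^T)$, which is convex. The matrix $A-K/\nu$ has rank at most $r$ and norm at most $1$. The added term in (2) thus lies in $[-r\lambda,0]$, which gives (1). ∎

### A.3 Proof of Theorem 1

Choose $A\in\mathcal A$ with $AH=0$. Before the change, (1) gives

$$
U_{t,n}\le\sum_{j=t-n+1}^t\big(\|A\xi_j\|^2-\operatorname{tr}A^TA\big).
$$

The matrix $A^TA$ has at most $d$ nonzero eigenvalues, all in $[0,1]$. For a standard Gaussian $z$, the function $\psi(\beta)=\log\mathbb Ee^{\beta(z^2-1)}=-\beta-\frac12\log(1-2\beta)$ increases on $[0,1/2)$. For $y>0$, taking $\beta=y/(2(d+y))$ yields

$$
\mathbb P_\infty(U_{t,n}\ge ny)\le e^{-\beta ny+nd\psi(\beta)}=e^{-ng(y)}.
$$

Each pair $(t,n)$ therefore triggers an alarm with probability at most $e^{-h}$. A union bound proves the first claim. Then $\mathbb E_\infty\Gamma_P\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$. ∎

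### A.4 Proof of Theorem 2

We first control one post-change window.

**Lemma 1.** *Let $s\ge1$ and $n\ge1200s^2\Phi/\eta^2$. If all means in the window lie in $\mathcal M$, then $R-r\lambda-1\ge(1-\eta)n\delta^2$ with probability at least $1-5e^{-s^2}$.*

*Proof.* Write the window as an $M\times n$ matrix $X=Y+Z$, with means $Y$ and noise $Z$. Put $W=ZZ^T-nI$. For $C=A^TA$ with $A\in\mathcal A$, set $e(C)=\|AY\|_F^2$. Then $e(C)\ge n\delta^2$ and $\|CY\|_F^2\le e(C)$. In the trace inner product,

$$
\langle C,G\rangle=e(C)+2\langle CY,Z\rangle+\langle C,W\rangle.\tag{7}
$$

Let $C_0$ minimize $e$. Let the columns of $O$ be an orthonormal basis of the row space of $Y$. There are at most $M$ of them. Both $C_0$ and $O$ are deterministic.

Set $w=4s\sqrt{nM}+4s^2M$. Apply the Gaussian tail bound, (F1) with $u=s\sqrt M$, and (F2). Since $M\ge2$, the following hold together with probability at least $1-5e^{-s^2}$:

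$$
\langle C_0Y,Z\rangle\ge-s\sqrt{Me(C_0)},\qquad\|ZO\|\le3s\sqrt M,\qquad\|W\|\le w,\qquad\langle C_0,W\rangle\ge-w/2.
$$

When $\sqrt n<\sqrt M+u$, the lower bound on the eigenvalues of $W$ follows directly from $W\succeq-nI$. We work on this event and consider any $C$.

*Cross term.* The matrix $(C-C_0)YO$ has rank at most $2r$. Its Frobenius norm is at most $2\sqrt{e(C)}$, because $e(C_0)\le e(C)$. Its nuclear norm is therefore at most $2\sqrt{2re(C)}$. Since $Y=YOO^T$,

$$
2\langle CY,Z\rangle=2\langle C_0Y,Z\rangle+2\langle(C-C_0)YO,ZO\rangle\ge-(2+12\sqrt2)s\sqrt{rMe(C)}\ge-19s\sqrt{rMe(C)}.
$$

*Noise term.* The matrix $C-C_0$ has norm at most $1$ and rank at most $2r$. Hence $\langle C,W\rangle\ge-w/2-2rw$.

*Convexification term.* Since $Y(I-OO^T)=0$,

$$
G\succeq X(I-OO^T)X^T-nI=W-(ZO)(ZO)^T.
$$

So $\lambda\le w+9s^2M$.

Substituting these three bounds gives

$$
R-r\lambda-1\ge\min_C\Big(e(C)-19s\sqrt{rMe(C)}\Big)-14sr\sqrt{nM}-24s^2rM.
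$$

Put $\epsilon=\eta/\sqrt{1200}$. The hypothesis says that $s^2rM\le\epsilon^2n\delta^2$ and $s^2r^2M\le\epsilon^2n\delta^4$. The right side is thus at least $(1-33\epsilon-24\epsilon^2)n\delta^2\ge(1-\eta)n\delta^2$. ∎

To prove the theorem, take $s^2=\log(5/\eta)$. On the event of Lemma 1, inequalities (1), (6) and (3) give

$$
n\,g(U_{t,n}/n)\ge n(1-\eta)^2\mathcal I\ge h.
$$

Split the times from $t_a$ onward into consecutive blocks of length $n$. Each block has this event with probability at least $1-\eta$, independently of the other blocks and of the past. The conditional expected delay is therefore at most $n/(1-\eta)$.

Bound (4) follows because $1/\mathcal I\le4(\delta^{-2}+d\delta^{-4})$ by (6). For (5), the second term in (3) is $o(\log\gamma)$. ∎

### A.5 Proof of Theorem 3

**Part (a).** By compactness, some $m\in\mathcal M$ lies in $\mathcal C(H')$ for some $H'\in\mathcal S$. The stream with constant mean $m$ is both a no-change stream and a stream with $t_a=1$. Under its law, $J(\Gamma)\ge\mathbb E\Gamma\ge\gamma$.

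**Part (b).** Let $\mathcal S=\{\binom{I_N}{0}\}$ and $\alpha\ge\delta^2$, and use the pre-change mean $0$.

First take the amplitude class with $\rho_L=\delta$, whose margin is $\delta$. Draw each post-change mean uniformly from the $2d$ vectors $(0,\pm\delta e_i)$. Let $D_1(d,\delta)$ be the divergence of the resulting observation law from $\mathcal N(0,I)$. By (F4), we may take $D=D_1$. Convexity of the divergence gives $D_1\le\delta^2/2$, which is $(1+o(1))\mathcal I$ as $\delta^2/d\to\infty$.

For small $\delta$, write the likelihood ratio as $1+Y$. Under $\mathcal N(0,I)$, the variable $Y$ is the average of $d$ independent copies of $e^{-\delta^2/2}\cosh(\delta z)-1$. Each copy has mean $0$, variance $\cosh(\delta^2)-1$ and fourth moment $O(\delta^8)$. Hence $\mathbb EY^4=O(\delta^8/d^2)$. From $\log(1+y)\le y-y^2/2+y^3/3$ and (6),

$$
D_1=\mathbb E(1+Y)\log(1+Y)\le\mathbb E\Big[\frac{Y^2}2-\frac{Y^3}6+\frac{Y^4}3\Big]=(1+O(\delta^2))\frac{\delta^4}{4d}\le(1+O(\delta^2))\mathcal I,
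$$

uniformly in $d$. This proves the claim for the amplitude class.

Next take $\mathcal M=\{0\}\times\{\pm\sqrt u\}^d$ with $u=\delta^2/d$, and draw the means uniformly from it. The margin is $\delta$, and the divergence is $D=dD_1(1,\sqrt u)$. The preceding estimates give both limits. Also $\log\cosh y\le y^2/2$ gives $D_1(1,\sqrt u)\le u^2/2$. Therefore

$$
D\le\frac d2\min\{u,u^2\}\le\frac{du^2}{1+u}\le4\mathcal I.
$$

**Part (c).** *The instance.* Put $a=7\delta$, $\alpha=2a^2$ and $k=\lceil e^{d/16}\rceil$. Draw independent codebooks $\mathcal U_1,\dots,\mathcal U_N$, each consisting of $k$ independent uniform unit vectors in $\mathbb R^d$. Writing $b_i$ for the columns of $B$, set

$$
\mathcal S=\Big\{\binom{I_N}{B}:\ \|B\|\le3,\ \ \langle b_i,u\rangle\le\tfrac12\ \text{ for all } i\text{ and all }u\in\mathcal U_i\Big\}.
$$

This set is compact and convex, has known rows, and allows $\kappa=3$ with $\bar H=\binom{I_N}{0}$. For every $H$, let $\mathcal M_H$ consist of the points $\pm a(e_i,u)$ with $u\in\mathcal U_i$, together with $\{0\}\times\{\pm4\delta/\sqrt d\}^d$.

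The distance from $(z,y)$ to $\mathcal C(H)$ is at least $\|y-Bz\|/\sqrt{10}$. For the two kinds of points, this is at least $a/(2\sqrt{10})$ and $4\delta/\sqrt{10}$, respectively. Hence $\Delta\ge\delta$.

*The term in $N^2$.* For $B$ with unit columns, draw a mean $\pm a(e_i,b_i)$ with uniform sign and index. Relative to the standard Gaussian measure $\varphi$, the observation has density

$$
p_B=\frac1N\sum_{i=1}^N\ell_i,\qquad \ell_i(x)=e^{-a^2}\cosh\big(a\langle(e_i,b_i),x\rangle\big)\ge e^{-a^2}.
$$

Fix $i$ and let $q=(1+\sum_{j\ne i}\ell_j)/N$. This density does not depend on $b_i$, and $q\ge e^{-a^2}$. Since $\delta\le1$, there is an absolute constant $C_1$ with

$$
\int\frac{p_B^2}{q}\,d\varphi=1+\int\frac{(\ell_i-1)^2}{N^2q}\,d\varphi\le1+\frac{e^{a^2}(\cosh(2a^2)-1)}{N^2}\le1+\frac{C_1\delta^4}{N^2}.
$$

Let $n_0=\lfloor dN^2/(32C_1\delta^4)\rfloor$. For $n_0$ observations, the likelihood ratio of $p_B$ to $q$ has second moment at most $e^{d/32}$ under $q$.

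Hold the other columns fixed, and compare the mixture over $b_i\in\mathcal U_i$ with the mixture over the whole sphere. The first likelihood ratio is an average of $k$ independent unbiased estimates of the second. By Cauchy–Schwarz, their total variation distance, averaged over $\mathcal U_i$, is at most $\frac12(e^{d/32}/k)^{1/2}\le e^{-d/64}$.

Let $P$ be the law of $n_0$ observations when the columns of $B$ are independent and uniform on the sphere. Let $Q$ be the law when they are independent and uniform on their codebooks. Replacing one column at a time gives $\mathbb E\,\mathrm{TV}(P,Q)\le Ne^{-d/64}$.

Under the spherical prior, (F3) shows that some codebook constraint fails with probability at most $Nke^{-d/8}$. Also, $B$ arises by normalizing the columns of a $d\times N$ Gaussian matrix. By (F1) and (F2), that matrix has norm at most $2.1\sqrt d$ and all column norms at least $0.7\sqrt d$, with probability tending to $1$ uniformly in $N\le d$. So for $d\ge d_0$ we can fix codebooks such that

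$$
\mathrm{TV}(P,Q)+\mathbb P\Big(\tbinom{I_N}{B}\notin\mathcal S\Big)\le\tfrac14.
$$

Outside this exceptional event, $P$ mixes no-change streams. The law $Q$ mixes streams with $t_a=1$. For $n=\min\{n_0,\lfloor\gamma/4\rfloor\}$, we obtain $Q(\Gamma\le n)\le n/\gamma+1/4\le1/2$. Hence

$$
J(\Gamma)\ge\frac{n+1}2\ge\frac12\min\Big\{\frac\gamma4,\frac{dN^2}{32C_1\delta^4}\Big\}.\tag{8}
$$

*The term in $\log\gamma$.* Compare the constant mean $0$ with a change at time $1$ to independent uniform means in $\{0\}\times\{\pm4\delta/\sqrt d\}^d$. By the calculation in (b), the divergence per observation is at most $128\delta^4/d$.

We may assume $J(\Gamma)<\infty$. Let $n=\lceil2J(\Gamma)\rceil\le3J(\Gamma)$. By Markov's inequality, $\{\Gamma\le n\}$ has probability at least $1/2$ under the change. If $n\le\sqrt\gamma$, its no-change probability is at most $\gamma^{-1/2}$. Data processing then gives

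$$
\frac{128n\delta^4}{d}\ge\frac14\log\gamma-\log2\ge\frac18\log\gamma.
$$

Thus $3J(\Gamma)\ge\min\{\sqrt\gamma,\ d\log\gamma/(1024\delta^4)\}$. Together with (8), this proves (c). ∎

### A.6 Proof of Theorem 4

We use two lemmas. The first constructs close mixtures, and the second turns closeness into a delay bound. In both, different components of a mixture may correspond to different matrices.

**Lemma 2.** *In the instance of Theorem 4, there are finite mixtures $P$ and $Q$ of laws $\mathcal N(m,I)$, over pre-change and post-change means respectively, such that $\log\int(dQ/dP)^2\,dP\le3\cdot4^{-d}$.*

*Proof.* Put $\rho=\cosh(1/d)$, so that $\rho^2<1.28$. We use means $a(2d^2,y)$ with $y\in\mathbb R^d$ and the state $\theta=2ad^2$.

If $y\in[-1,1]^d$, this is a pre-change mean with $b=y/(2d^2)$. Suppose instead that at least one coordinate of $y$ equals $\pm\rho$, and that all others lie in $[-1,1]$. Put $\mu_i=ay_i$ and $b_i=0$ on the coordinates equal to $\pm\rho$. Put $\mu_i=0$ and $b_i=y_i/(2d^2)$ on the others, and let the leading coordinate of $\mu$ be $0$. Then $H^T\mu=0$, so we have a post-change mean. The energy bound holds in both cases.

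Let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $z_j=\cos(j\pi/d)$, and put $w_j=L_j(\rho)$. Then $f(\rho)=\sum_jw_jf(z_j)$ for every polynomial $f$ of degree at most $d$. Since $\rho>1$, the sign of $w_j$ is $(-1)^j$. Taking $f=1$ and then the Chebyshev polynomial $f=T_d$ gives

$$
\sum_jw_j=1,\qquad\sum_j|w_j|=T_d(\rho)=\cosh1.
$$

Let $p=2/(1+\cosh1)>3/4$. Let $\pi_0$ put mass $pw_j^+$ at each $z_j$. Let $\pi_1$ put mass $p$ at $\rho$ and mass $pw_j^-$ at each $z_j$. These are probability measures with equal moments up to order $d$. Symmetrize both by a random sign, which preserves that equality.

Let $f_i(x)=\mathbb E_{y\sim\pi_i}e^{axy-a^2y^2/2}$. This is the density of $ay$ plus standard Gaussian noise, relative to the standard Gaussian measure $\varphi$. Jensen's inequality gives $f_0\ge e^{-a^2/2}=e^{-d/128}$. Expand in Hermite polynomials, and use $j!\ge(j/e)^j$ and $e\rho^2<4$:

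$$
\int(f_1-f_0)^2d\varphi=\sum_{j>d}\frac{a^{2j}(\mathbb E_{\pi_1}y^j-\mathbb E_{\pi_0}y^j)^2}{j!}\le4\sum_{j>d}\Big(\frac{ed\rho^2}{64j}\Big)^j\le\frac4{15}16^{-d}.
$$

Hence $\chi:=\int(f_1-f_0)^2/f_0\,d\varphi$ satisfies $d\chi\le\frac4{15}4^{-d}$, because $de^{d/128}\le4^d$.

For $P$, draw $y$ from $\pi_0^{\otimes d}$. For $Q$, draw $y$ from $\pi_1^{\otimes d}$, conditioned on having a coordinate equal to $\pm\rho$. This event has probability at least $1-4^{-d}$, so conditioning multiplies the observation density by at most $(1-4^{-d})^{-1}$. Therefore

$$
\log\int(dQ/dP)^2dP\le-2\log(1-4^{-d})+d\chi\le\Big(\frac{32}{15}+\frac4{15}\Big)4^{-d}\le3\cdot4^{-d}.\qquad∎
$$

**Lemma 3.** *Suppose that such mixtures satisfy $\log\int(dQ/dP)^2dP\le\tau$. Then every per-sample CUSUM with FAP at least $\gamma$ has $J\ge\min\{\gamma^{1/6}/8,\ \log\gamma/(30\tau)\}$.*

*Proof.* Rescale so that $h=1$. Before the alarm, $V_t^+\in[0,1)$. Clipping $v$ to $[-1,1]$ therefore leaves the stopping time $\Gamma$ unchanged, and we assume $|v|\le1$. Put $\beta=\frac25\log\gamma$.

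Consider a stream with a constant pre-change mean $m$, and let $\psi=\mathbb E_me^{\beta v}-1$. The process $Y_t=e^{\beta V_t^+}$ satisfies $Y_t\ge1$ and $Y_t\ge Y_{t-1}e^{\beta v(x_t)}$. If $\psi>0$, its conditional drift is at least $\psi$. Since $Y_{t\wedge\Gamma}\le e^{2\beta}$, optional stopping gives $\psi\,\mathbb E_m\Gamma\le e^{2\beta}$. In all cases, then,

$$
\psi\le e^{2\beta}/\gamma=\gamma^{-1/5}.
$$

This used the FAP constraint for one fixed matrix only. Averaging over $m$ gives $\mathbb E_Pe^{\beta v}\le1+\gamma^{-1/5}$. By Cauchy–Schwarz,

$$
\mathbb E_Qe^{\beta v/2}\le e^{c},\qquad c=(\gamma^{-1/5}+\tau)/2.
$$

Some post-change mean $m'$ therefore has $\mathbb E_{m'}e^{\beta v/2}\le e^c$. Let the change occur at time $1$, with constant mean $m'$. This stream again has one fixed matrix.

An alarm by time $n$ requires $\sum_{j=k}^tv(x_j)\ge1$ for some $k\le t\le n$. For each $k$, the process $\exp\big(\sum_{j=k}^t(\beta v(x_j)/2-c)\big)$ is a nonnegative supermartingale starting from $1$. The maximal inequality and a union bound give

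$$
\mathbb P(\Gamma\le n)\le n\gamma^{-1/5}e^{cn}.
$$

Take $n=\lfloor\min\{\gamma^{1/6}/4,\ \log\gamma/(15\tau)\}\rfloor$. Then $cn\le\frac18+\frac1{30}\log\gamma$, so this probability is at most $e^{1/8}/4<1/2$. Hence $J\ge(n+1)/2$, as required. ∎

We now prove the theorem. Lemmas 2 and 3 give the CUSUM bound. If $H$ may move at every step, i.i.d. streams from $P$ and from $Q$ are mixtures of admissible streams. Since $\mathrm{KL}(Q\|P)\le\log\int(dQ/dP)^2dP\le3\cdot4^{-d}$, (F4) gives the last claim.

It remains to bound the margin. Let $m=H\theta+\mu$ be a post-change mean, with $H=(1,b)$ and $\mu=(\mu_0,\mu')$. Orthogonality gives $|\mu_0|=|\langle b,\mu'\rangle|\le a/d<\rho_L$, so $\mu_0=0$.

Let $m'$ be the projection of $m$ onto $\mathcal C(H')$, for any $H'\in\mathcal S$. Its leading coordinate has magnitude at most $\sqrt\alpha$. Its other coordinates therefore have magnitude at most

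$$
\varepsilon=\frac{\sqrt\alpha}{2d^2}\le a\Big(1+\frac1{4d^3}\Big).
$$

Since $\|\mu\|_1\le\|\mu\|^2/\rho_L$,

$$
\langle\mu,m-m'\rangle\ge\|\mu\|^2-\varepsilon\|\mu\|_1\ge\|\mu\|^2(1-\varepsilon/\rho_L).
$$

Using $\|\mu\|\ge\rho_L\ge a(1+1/(2d^2))$, we conclude that

$$
\Delta\ge\rho_L-\varepsilon\ge\frac a{4d^2}=\frac{d^{-3/2}}{32}.
$$

The first row of $H$ is known, and $\kappa=1$ is valid for $\bar H=(1,0)$. Proposition 1 therefore allows $\delta=d^{-3/2}/128$. With $r=1$, bound (4) gives $J(\Gamma_P)=O(d^7\log\gamma)$. ∎
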